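# The Price of an Unweighted Ellipsoid in the Method of Weighted Centers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of weighted centers of den Hertog, Roos and Terlaky reduces the duality gap of a convex quadratic program by a factor $\exp(L)$ in $O(\sqrt nL/\pi)$ iterations, where $\pi$ is the smallest weight. It weights both the barrier and the inscribed ellipsoid. Its authors left open whether it stays polynomial when only the barrier is weighted. We show that it does, in their sense, and determine the resulting loss for path following.

Let $\sigma$ be the ratio of the largest to the smallest weight. For large $\sigma$, $2/\sigma\le\pi\le1/2$, $L\ge5$ and $n$ polynomially large in $\sigma$ and $L$, we construct a linear program and a starting point exponentially close to the weighted path. Every run from this point whose steps stay in the usual neighborhood needs at least a constant times $\sigma\sqrt nL/\pi$ iterations, however its parameters are chosen. Conversely, from any point sufficiently close to the path, $O(\sigma^{1+\varepsilon}\sqrt n(L+1)/\pi)$ such steps suffice, for each fixed $\varepsilon>0$.

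## 1. INTRODUCTION

Den Hertog, Roos and Terlaky [7] solve convex quadratic programming (QP) problems by following the weighted path through a given interior point. Their weights satisfy $\sum w_i^2=n$ and occur twice in the subproblem that defines a step: in the linearized barrier and in the ellipsoidal constraint. Remark 4 in Section 2 of [7] considers the direction obtained when the ellipsoid is left unweighted, and reports that no polynomiality proof was found for it. We call this direction *singly weighted*. It has three free parameters per iteration, so one may hope that a good selection makes the second weighting unnecessary.

Two lines of earlier work bear on this question.

1. *Lower bounds for interior point methods.* Powell [14] used polygons with many sides to slow down Karmarkar's method. Todd and Ye [16] treated long-step primal-dual methods. Deza, Nematollahi and Terlaky [5] bent the central path by repeating constraints, and Mut and Terlaky [13] obtained $n^{1/2-\varepsilon}$ predictor-corrector iterations in this way. Allamigeon et al. [2, 3] showed that exponentially many segments may be needed to traverse a neighborhood of the path. Counting segments cannot separate the two directions, however, since the doubly weighted method already traverses the neighborhood with $O(\sqrt nL/\pi)$ segments.

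2. *Acceleration by steplengths.* Young [17] accelerated gradient descent on quadratics by Chebyshev steps. Lebedev and Finogenov [9] and Agarwal, Goel and Zhang [1] studied stable orderings of these steps. Related schedules now handle a varying Hessian in a fixed Euclidean metric [6, 11]. For general smooth convex functions and predetermined steps, sharp or nearly sharp lower bounds are given in [8, 10]. Altschuler and Parrilo [4] use the arcsine distribution of curvatures to explain the classical lower bound for quadratics.

We borrow the polygon, the arcsine distribution and the idea of a fractal ordering from these papers. In our setting the metric moves with the iterate, and the parameters may be selected after the whole problem is known.

Put $\pi=\min_i w_i$ and $\sigma=\max_iw_i/\pi$, and let the gap be reduced by a factor $\exp(L)$. A run *follows the path* if the segments joining its iterates stay in the neighborhood used in [7]. We prove three results for the singly weighted direction with fixed weights.

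- Let $\sigma\ge C_0$, $2/\sigma\le\pi\le1/2$, $L\ge5$ and $n\ge C_0\sigma^{30}L^6$, where $C_0$ is an absolute constant. On a suitable linear program, from a start exponentially close to the path, every path-following run needs at least a constant times $\sigma\sqrt nL/\pi$ iterations. Thus the factor $\sigma$ multiplies the entire bound of [7] (Theorem 1).
- For every convex QP and every start sufficiently close to the path, predetermined parameters follow the path in $O(\sigma^{1+\varepsilon}\sqrt n(L+1)/\pi)$ iterations. So the exponent of $\sigma$ in the lower bound is exact (Theorem 2).
- From a start on the path, a simple rule that may leave the neighborhood needs $O(\sigma\sqrt n(L+1)/\pi)$ iterations (Theorem 3). As $\sigma\le\sqrt n/\pi$, this is polynomial in $n$, $1/\pi$ and $L$, which answers the question of [7].

For a start exactly on the path, our lower bound is proved only for short steps.

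Section 2 describes the algorithm. The example is built and estimated in Section 3, and the lower bound follows in Section 4. Sections 5 and 6 give the two upper bounds.

## 2. QP AND THE SINGLY WEIGHTED DIRECTION

Consider
$$\text{(QP)}\qquad\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$
with $x\in\mathbb R^n$ and $Q$ symmetric positive semidefinite. A pair $(x,z)$ is *strictly feasible* if $x,z>0$, $Ax=b$ and $A^Ty-Qx+z=c$ for some $y$. Its duality gap is $x^Tz$. We write $X=\operatorname{diag}(x)$, and $e$ for the vector of ones.

Fix $w>0$ with $w^Tw=n$, and put
$$\omega_i=w_i^2/\pi^2,\qquad\Omega=\operatorname{diag}(\omega),\qquad\kappa=\sigma^2,\qquad\nu=\sum_i\omega_i=n/\pi^2 .$$
Then $1\le\omega_i\le\kappa\le\nu$. The weighted path consists of the strictly feasible pairs with $Xz=\mu\omega$, $\mu>0$. Distance to it is measured by
$$\delta(x,z,\mu)=\|\Omega^{-1/2}(Xz/\mu-\omega)\|,\qquad\delta(x,z)=\delta(x,z,\bar\mu),\qquad\bar\mu=x^Tz/\nu.\tag{1}$$
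Let $\mathcal N(\alpha)$ be the set of strictly feasible pairs with $\delta(x,z)\le\alpha$. This is inequality (5) of [7].

The singly weighted direction is defined by $A\Delta x=0$, $\Delta z=Q\Delta x-A^T\Delta y$ and
$$X\Delta z+\vartheta X^{-1}\Delta x=\mu\omega-Xz.\tag{2}$$
The barrier parameter of [7] is $\lambda=\mu/\pi^2$. The doubly weighted direction has $\vartheta\operatorname{diag}(w)^2$ in place of $\vartheta$.

**Algorithm (QPS)**

> *Input:* weights $w$, a strictly feasible pair $(x^0,z^0)$, and $L>0$.
>
> **while** $x^Tz>\exp(-L)\,(x^0)^Tz^0$ **do**
>
> Select $\vartheta>0$ and a real $\mu$, and solve (2).
>
> Select a real $\gamma$ that keeps $(x,z)+\gamma(\Delta x,\Delta z)$ strictly feasible, and move there.
>
> **end**

A run *follows the path* if every segment between consecutive iterates lies in $\mathcal N(1)$. The doubly weighted method does so from any pair in $\mathcal N(1/10)$, and stops within $\lceil10\sqrt\nu L\rceil$ iterations [7, Lemmas 5, 6 and Theorems 1, 2, with $\alpha=1/10$].

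We call
$$h=\gamma\mu/\vartheta$$
the *effective length* of a step. Put $d=\gamma X^{-1}\Delta x$. Then (2) gives $(\gamma/\vartheta)(z_i+\Delta z_i)=(h\omega_i-d_i)/x_i$. If $Q=0$, the vector $z+\Delta z-c$ is orthogonal to $\ker A$. Hence
$$\sum_i\chi_i\,\frac{h\omega_i-d_i}{x_i}=0\qquad\text{whenever }Q=0,\ A\chi=0,\ c^T\chi=0.\tag{3}$$

## 3. THE EXAMPLE, PRELIMINARY LEMMAS

The example has two parts. The first forces the effective lengths to have a large sum, and the second forces their average to be small.

In this section and the next we assume
$$\sigma\ge C_0,\qquad2/\sigma\le\pi\le1/2,\qquad L\ge5,\qquad n\ge C_0\sigma^{30}L^6,\tag{4}$$
with $C_0$ a sufficiently large absolute constant. In particular $4n\le\nu\le\kappa n/4$. The letter $C$ denotes positive absolute constants, independent of $C_0$, which may change from line to line.

**LEMMA 1.** *There is a random variable $r\in[2,2\kappa/11]$ such that, for all real $h$ and $0<\varrho\le1/2$,*
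$$\mathbb E\log|1-hr|\ge\log(1+|h|)-\frac C\sigma,\qquad\Pr(|1-hr|\le\varrho)\le8\varrho,\qquad\Pr\Big(r\ge\frac\kappa{44}\Big)\ge\frac1{C\sigma}.$$

PROOF. Let $\xi$ have the arcsine distribution on $[a,a']=[11/\kappa,1/3]$. We use the classical relations [15]
$$\mathbb E\log|\xi-\zeta|\ge\log\frac{a'-a}4\quad(\zeta\in\mathbb R),\qquad\mathbb E\log\xi=\log\frac{(\sqrt a+\sqrt{a'})^2}4 .$$
Let $s$ be independent of $\xi$ and uniform on $[1,2]$, and put $r=s(1/\xi-1)$.

For $h<0$ the first claim holds pointwise. For $h\ge0$ we have $1-hr=(1+hs)(\xi-\zeta)/\xi$ with $\zeta=hs/(1+hs)$. Conditioning on $s$ gives
$$\mathbb E\log|1-hr|\ge\log(1+h)-\log\frac{\sqrt{a'}+\sqrt a}{\sqrt{a'}-\sqrt a}\ge\log(1+h)-\frac C\sigma.$$

For fixed $\xi$, the event $|1-hr|\le\varrho$ requires $h(1/\xi-1)\ge1/4$. It therefore confines $s$ to an interval of length at most $8\varrho$.

Finally, the event $\xi\le22/\kappa$ has probability at least $1/(C\sigma)$ and implies $r\ge\kappa/44$. □

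Put
$$K=10^4,\qquad\eta=\frac{10^4}{\sqrt\nu},\qquad M=\Big\lfloor\frac L{4\eta}\Big\rfloor,\qquad G=\Big\lfloor\frac n{10^4\kappa}\Big\rfloor .$$
By (4), we have $\eta\le1$, $10^{-5}\sqrt\nu L\le M\le\sigma\sqrt nL$ and $3K(M+2)\le n/100$.

Let $r_g$ be the $g/G$-quantile of $r$, for $1\le g\le G$. For a function $F$ of total variation $\operatorname{Var}F$ on $[1,\kappa]$,
$$\Big|\frac1G\sum_gF(r_g)-\mathbb EF(r)\Big|\le\frac{\operatorname{Var}F}G.\tag{5}$$

We now define the linear program. All variables are nonnegative, and "weight" refers to $\omega_i$.

*The polygon.* Let $a_j=(1+\eta)^{-j}$ for $0\le j\le M$, and $a_{M+1}=0$. For $0\le j\le M+1$ take variables $p_j,q_j$ with weights $K,2K$. Write $s_j=p_j+q_j$ and $v=s_{M+1}$. The objective is to minimize $v$, subject to
$$s_j=v-2a_ju+a_j^2\qquad(0\le j\le M),$$
where $u$ is introduced below. Thus $(u,v)$ lies above $M+2$ tangents of the parabola $v=u^2$.

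*The test blocks.* Block $g$, for $1\le g\le G$, has 164 variables. Linear equations express them in one parameter $t_g$:

- the variables $1+t_g$ and $1-t_g$, each of weight $11r_g/2$;
- 81 copies of $3+t_g$ and 81 copies of $3-t_g$, each of weight $r_g/2$.

*The copies of $u$.* All remaining variables are constrained to have a common value $u$. One has weight $1$ and one has weight $\kappa$. The weights assigned so far sum to at most $n/10$. The other copies, at least $0.9n$ in number, get equal weights that bring the total to $\nu$. These weights lie in $[1,\kappa]$, and the total weight $V$ of all copies is at least $0.9\nu$.

The vector $w_i=\pi\sqrt{\omega_i}$ has the prescribed $\pi$ and $\sigma$, and $w^Tw=n$. The optimal value is $0$, attained at $u=v=0$.

The dual equations say that $z-c\perp\ker A$. Explicitly, $p_j$ and $q_j$ have a common dual slack $z_j$, and
$$\sum_jz_j=1,\qquad z_u=2\sum_ja_jz_j,\qquad\sum_{i\in\text{block }g}\chi_iz_i=0.\tag{6}$$
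Here $z_u$ is the sum of the dual slacks of the copies of $u$, and $\chi_i=\partial x_i/\partial t_g=\pm1$.

*The starting pair $S(t_0)$, for $0\le t_0<1$.* Take $u=1$, $q_j=2p_j$ and all $t_g=t_0$. Then $s_j=v-1+(1-a_j)^2$, so some $v>1$ satisfies $6K\sum_ja_j/s_j=V$. Define $\mu_0$ by $3K\mu_0\sum_j1/s_j=1$. Put $z_i=\mu_0\omega_i/x_i$, where in the test blocks $x_i$ is evaluated at $t_g=0$. Then (6) holds, $x^Tz=\nu\mu_0$, and
$$\delta(x,z)\le t_0\sqrt\nu.\tag{7}$$

**LEMMA 2.** *If a pair in $\mathcal N(1)$ has $u=a_j$ with $0\le j\le M$, then $x^Tz\le8a_j^2$ and $s_j\le\eta^2a_j^2/100$.*

PROOF. Put $\bar a=\sum_ia_iz_i$. From (1) we get $s_iz_i\le4K\bar\mu$ and $|uz_u/\bar\mu-V|\le\sqrt V$. The latter inequality and (6) give $\bar\mu\le4u\bar a/\nu$. Since $u=a_j$, we have $s_i=s_j+(u-a_i)^2$. Therefore
$$(u-\bar a)^2\le\sum_iz_i(u-a_i)^2\le4K(M+2)\bar\mu\le u\bar a/2 .$$
Hence $\bar a\le2u$ and $\bar\mu\le8u^2/\nu$, which is the first claim.

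For $i\ne j$ we have $|1-a_i/a_j|^{-1}\le1+1/(\eta|i-j|)$. Thus
$$\sum_{i\ne j}z_i\le\sum_{i\neq j}\frac{4K\bar\mu}{(u-a_i)^2}\le\frac{32K}\nu\Big(2(M+1)+\frac7{\eta^2}\Big)\le\frac12 .$$
So $z_j\ge1/2$, and $s_j\le8K\bar\mu\le64Ku^2/\nu\le\eta^2u^2/100$. □

Throughout $\mathcal N(1)$, the equality of the dual slacks of $p_j$ and $q_j$ gives $1.9\le q_j/p_j\le2.1$. Define
$$\phi_j=1/p_j-1/q_j .$$
Then $\phi_js_j=q_j/p_j-p_j/q_j$ lies in $[1,2]$.

**LEMMA 3.** *Let a step with $|h|\le10^{-5}$ have its segment in $\mathcal N(1)$, parametrized by $\theta\in[0,1]$. Then $\frac{d}{d\theta}\log\phi_j\le10^4|h|$.*

PROOF. Drop the index $j$. Let $p,q$ be the values before the step, let $\rho=q/p$, and let $\rho^+$ be the ratio after it. Apply (3) to the vector that increases $p$ and decreases $q$ by one. This gives
$$d_q=\rho d_p+k,\qquad k=hK(2-\rho),\qquad|k|\le10^3|h|\le0.01 .$$
From $\rho^+(1+d_p)=\rho(1+d_q)$ we get $(\rho^2-\rho^+)d_p=\rho^+-\rho-\rho k$. Hence $|d_p|\le0.15$ and $|d_q|\le1/3$. Now
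$$p\,\phi'(\theta)=d_p\Big[\frac1{(1+\theta d_q)^2}-\frac1{(1+\theta d_p)^2}\Big]+\frac k{\rho(1+\theta d_q)^2}.$$
By the mean value theorem, the bracket is $d_p-d_q$ times a number in $[0,7]$. Moreover,
$$d_p(d_p-d_q)=-(\rho-1)d_p^2-kd_p\le0.15|k| .$$
Thus $p\phi'(\theta)\le2.3|k|$. Since $p\phi(\theta)\ge(1-1/1.9)/1.15>0.4$, the claim follows. □

For a run with effective lengths $h_1,\dots,h_N$, put
$$\Gamma=\sum_{k=1}^N\log(1+|h_k|).$$

**LEMMA 4.** *A terminating path-following run from $S(t_0)$ has $N\ge M/3$ and $\Gamma\ge10^{-6}M$.*

PROOF. The initial gap is at most 8 by Lemma 2. At the end, therefore,
$$v\le8\exp(-L)<\exp(-L/2)\le a_M^2 .$$
As $s_M>0$, this forces $u<a_M$. The first points of the polygonal trajectory at which $u=a_0,\dots,a_M$ thus exist and occur in this order. They delimit $M$ consecutive arcs.

At the $j$-th point, $s_j\le\eta^2a_j^2/100$. At the neighboring points, $s_j\ge(a_j-a_{j\pm1})^2\ge\eta^2a_j^2/4$. Since $s_j$ is affine on a segment, no segment contains three consecutive points. Each step therefore meets at most three arcs, and $N\ge M/3$.

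Along the $j$-th arc $s_j$ falls by a factor of at least 25, so $\log\phi_j$ increases by more than 1. By Lemma 3, the steps meeting this arc satisfy $\sum\min(1,|h_k|)\ge10^{-5}$. Sum over the arcs and use $\log(1+|h|)\ge\frac12\min(1,|h|)$. □

We turn to the test blocks.

**LEMMA 5.** *A step of effective length $h$ replaces $t_g$ by $(1-hr_g\psi(t_g))\,t_g$, where $\psi$ is a fixed function with $|\psi(t)-1|\le Ct^4$ on $(-1,1)$. Moreover, $\sum_gt_g^2\le2$ on $\mathcal N(1)$.*

PROOF. In a block with parameters $r$ and $t$,
$$\sum_i\frac{\chi_i\omega_i}{x_i}=-rt\Big[\frac{11}{1-t^2}+\frac{81}{9-t^2}\Big],\qquad\sum_i\frac1{x_i^2}=\frac{2(1+t^2)}{(1-t^2)^2}+\frac{162(9+t^2)}{(9-t^2)^2}.$$
By (3), the change in $t$ is $h$ times the first sum divided by the second. Both the bracket and the second sum equal $20+12t^2+O(t^4)$. Their quotient $\psi$ is bounded on $(-1,1)$. This proves the first claim.

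Let $\delta_g^2$ be the contribution of the block to $\delta(x,z)^2$. The total weight of the block is $92r$. By (6) and the Cauchy–Schwarz inequality,
$$\frac{11r|t|}{2(1-|t|)}\le\Big|\sum_i\chi_i\frac{\omega_i-x_iz_i/\bar\mu}{x_i}\Big|\le\frac{\delta_g\sqrt{92r}}{1-|t|}.$$
As $r\ge2$, we get $t^2\le2\delta_g^2$. □

The algorithm can annihilate any chosen $t_g$ in one step, and the nonlinearity might let it annihilate several at once. The numbers 11 and 81 cancel the quadratic term of $\psi$, which limits this effect enough for the next proof.

**LEMMA 6.** *A path-following run from $S(t_0)$ with $t_0>0$ and $N\le\sigma\sqrt\nu L$ satisfies $\Gamma\le\log(1/t_0)+CN/\sigma$.*

PROOF. Put $\varrho=G^{-2/3}$. Say that step $k$ *spoils* block $g$ if
$$|1-h_kr_g|\le\varrho\qquad\text{or}\qquad|\psi(t_g)-1|>\varrho/(4\sigma),$$
with $t_g$ taken before the step.

By Lemma 1 and (5), the first condition holds for at most $8\varrho G+2$ blocks. By Lemma 5, the second holds for at most $C\sqrt{\sigma/\varrho}$ blocks. The fraction of blocks ever spoiled is thus at most
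$$CN\sigma^{1/2}G^{-2/3}\le C\sigma^{23/6}Ln^{-1/6}\le\sigma^{-7/6},$$
by (4). Let $\mathcal S$ be the set of blocks never spoiled. Then $|\mathcal S|\ge G/2$.

For real $h$ define
$$F_h(r)=\log\frac{\max(|1-hr|,\varrho)}{1+|h|}.$$
On $[1,\kappa]$ this function lies between $\log(\varrho/3)$ and $\log\kappa$, and has at most two monotone pieces. Lemma 1 and (5) give
$$\frac1G\sum_{g\in\mathcal S}F_h(r_g)\ge-\frac C\sigma-\frac{2\log(3\kappa/\varrho)}G-\sigma^{-7/6}\log\kappa\ge-\frac C\sigma.\tag{8}$$

For $g\in\mathcal S$ we have $|h_kr_g|\le(2/\varrho)|1-h_kr_g|$ at every step. Hence
$$|1-h_kr_g\psi(t_g)|\ge\Big(1-\frac1{2\sigma}\Big)|1-h_kr_g|.$$
Together with (8), this shows that step $k$ changes the average of $\log|t_g|$ over $\mathcal S$ by at least $\log(1+|h_k|)-C/\sigma$. That average starts at $\log t_0$ and stays negative. □

## 4. THE LOWER BOUND FOR ARBITRARY PARAMETER SELECTIONS

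**THEOREM 1.** *There are absolute constants $C_0,c_0>0$ with the following property. For all $n,\pi,\sigma,L$ satisfying (4), there are a linear program with $n$ variables, weights with these values of $\pi$ and $\sigma$, and a strictly feasible pair with*
$$\delta(x^0,z^0)\le\exp(-c_0\sqrt nL/\pi),$$
*such that the following hold for terminating path-following runs of Algorithm (QPS).*

*(a) Every run from this pair has at least $c_0\,\sigma\sqrt nL/\pi$ iterations.*

*(b) Every run from this pair with constant effective length has at least $c_0\,\sigma^2\sqrt nL/\pi$ iterations.*

*(c) There is also a pair exactly on the path from which every run with all $|h_k|\le\sigma^{-2}$ has at least $c_0\,\sigma^2\sqrt nL/\pi$ iterations.*

PROOF. Take the example of Section 3 and the pair $S(t_0)$ with $\log(1/t_0)=10^{-6}M/2$. Recall that $M\ge10^{-5}\sqrt nL/\pi$. The bound on $\delta$ follows from (7) and (4).

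(a) We may assume $N\le\sigma\sqrt\nu L$. Lemmas 4 and 6 give
$$10^{-6}M\le\Gamma\le\tfrac12\,10^{-6}M+CN/\sigma .$$
Hence $N\ge\sigma M/C$.

(b) Suppose that $|h|\ge176/\kappa$. By Lemma 1 and (5), at least $G/(C\sigma)$ blocks have $|hr_g|\ge4$. By Lemma 5, at each step at most $C$ blocks have $\psi(t_g)<3/4$. By (4), $G/(\sigma M)$ is as large as we please. So some block has $|1-hr_g\psi(t_g)|\ge2$ in each of the first $\lceil M/3\rceil$ steps, which exist by Lemma 4. This is impossible, because $2^{M/3}t_0>1$.

Thus $|h|<176/\kappa$, and Lemma 4 gives $176N/\kappa\ge10^{-6}M$.

(c) Start from $S(0)$. Lemma 4 gives $N/\kappa\ge10^{-6}M$. □

Both parameter selections of [7] keep $\gamma\lambda/\vartheta$ constant. Rules of that form are covered by part (b).

## 5. A PARAMETER SELECTION THAT NEARLY ATTAINS THE BOUND

We return to a general convex QP with arbitrary weights. Symbols specific to the example are now free for other use. Fix $0<\varepsilon\le1/2$ and put $p=4/(2+\varepsilon)\in[1.6,2)$. In this section constants may depend on $\varepsilon$.

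For a positive integer $k=\sum_ik_i2^i$ with binary digits $k_i$, let $\xi_k=\sum_ik_i2^{-i-1}$. This is the van der Corput sequence. Let $\langle k\rangle$ be the largest power of 2 dividing $k$. Define
$$h_k=\frac{\min(1,4\xi_k)^{-p}}{16\kappa},\qquad\tau_k=\frac{k^p}\kappa,\qquad P_I(\zeta)=\prod_{k\in I}(1-h_k\zeta).$$
Since $\xi_k\ge1/(2\langle k\rangle)$, we have $h_k\le\tau_{\langle k\rangle}\le\tau_k$.

As $1<p<2$, we can fix $0<\varphi\le1/2$ such that $\operatorname{Re}(-\zeta)^{1/p}\le-|\zeta|^{1/p}/C$ whenever $|\arg\zeta|\le\varphi$. Put
$$\Sigma=\{\zeta\in\mathbb C:\ 1/2\le|\zeta|\le2\kappa,\ |\arg\zeta|\le\varphi\},\qquad\|P\|_\Sigma=\max_\Sigma|P| .$$

**LEMMA 7.** *Let $I$ consist of $l\geq1$ consecutive positive integers, and let $h_I=\max_{k\in I}h_k$. For $\zeta\in\Sigma$,*
$$|P_I(\zeta)|\le C(1+h_I|\zeta|)\exp\big(-(\tau_l|\zeta|)^{1/p}/C\big).$$

PROOF. Put $\beta=\zeta/(16\kappa)$, $\rho=|\beta|^{1/p}$, $a(\xi)=\beta\min(1,4\xi)^{-p}$ and $F=\log|1-a|$. We must bound $\sum_{k\in I}F(\xi_k)$.

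Since $|\beta|\le1/8$ and $|\arg\beta|\le1/2$,
$$3\log|1-\beta|\le-2|\beta|\le\int_1^\infty\log|1-\beta s^{-p}|\,ds .$$
Consequently
$$4\int_0^1F\le\int_0^\infty\log|1-\beta s^{-p}|\,ds=\operatorname{Re}(-\beta)^{1/p}\int_0^\infty\log(1+s^{-p})\,ds\le-\frac\rho C.\tag{9}$$
The equality holds for $\beta<0$ by scaling. It extends by analytic continuation of the complex logarithmic integral, and by continuity to $\beta>0$.

Let $0<\theta\le1/8$, and let $\xi_*$ be the power of 2 in $(\theta\rho/2,\theta\rho]$. Below, $o(1)$ refers to $\theta\to0$ and is uniform in $\zeta$, $\kappa$ and $I$.

*Indices with $\xi_k\ge\xi_*$.* Split each interval $[2^{-i-1},2^{-i})\subset[\xi_*,1)$ into $O(1/\theta)$ equal dyadic intervals $J$, on which $|a-a_J|\le\theta\min(|a|,|a_J|)$. Here $a_J$ is the value of $a$ at the left endpoint. Put $F_J=\log(|1-a_J|+\theta|a_J|)$. On $J$,
$$F\le F_J\le F+\log\Big(1+\frac{3\theta|a|}{|1-|a||}\Big).$$
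The integral of the last logarithm over $[0,1]$ is at most
$$\rho\int_0^\infty\log\Big(1+\frac{3\theta}{|s^p-1|}\Big)ds+3\theta\rho=o(1)\rho .$$
On $(0,\xi_*)$ we have $|a|\ge2$, so $F\ge0$ there. Thus (9) gives $\sum_J|J|F_J\le-(1/C-o(1))\rho$.

Also $|F_J|\le C_\theta|a_J|$, with $C_\theta$ depending only on $\theta$ and $p$. A geometric sum then gives $\sum_J|F_J|\le C_\theta$, after enlarging $C_\theta$.

The indices with $\xi_k\in J$ form one residue class modulo $1/|J|$. Their number in $I$ differs from $l|J|$ by at most one. The total contribution of these indices is therefore at most $C_\theta-(1/C-o(1))l\rho$.

*Indices with $\xi_k<\xi_*$.* If there are any, the one with the smallest $\xi_k$ contributes at most $\log(1+h_I|\zeta|)$. For each $i$, at most $l2^{-i}$ of the others have $\xi_k<2^{-i}$. They contribute at most
$$l\sum_{2^{-i}\le\xi_*}2^{-i}\log\big(1+(2^i\rho)^p\big)=o(1)\,l\rho .$$

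Fix $\theta$ small enough, and note that $l\rho=(\tau_l|\zeta|/16)^{1/p}$. □

**LEMMA 8.** *There is a constant $C_1\ge1$ such that $|P_{[1,k]}(\zeta)|\le C_1(\tau_k\zeta)^{-1/2}$ for $1\le\zeta\le\kappa$. Moreover,*
$$\sum_{j<k}\frac{h_j}{\tau_j}\|P_{(j,k]}\|_\Sigma\le C\log(2k),\qquad\sum_{j\le k}\Big(\frac{h_j}{\tau_j}\Big)^{1/2}\le Ck^{1-p/2},\qquad\sum_{j\le k}h_j\le C\tau_k .$$

PROOF. The first claim follows from Lemma 7 and $h_{[1,k]}\le\tau_k$.

Let $I=(j,k]$ and $l=k-j$. Lemma 7 gives $\|P_I\|_\Sigma\le C(1+h_I/\tau_l)$. For $i\in I$ we have $\min(\langle i\rangle,\langle j\rangle)\le l$, and hence $\langle i\rangle\langle j\rangle\le k\min(\langle j\rangle,l)$. So the $j$-th term of the first sum is at most
$$C(k/j)^p\min(1,\langle j\rangle/l)^p .$$
This is at most $C(\langle j\rangle/j)^p$ for $j\le k/2$, and at most $C\min(1,\langle j\rangle/(k-j))^p$ otherwise. For each fixed value of $\langle j\rangle$ these bounds sum to $O(1)$, because $p>1$. There are $O(\log 2k)$ such values.

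The other two sums follow from $h_j\le\langle j\rangle^p/\kappa$ by the same grouping. □

Let $m$ be the least integer with $\tau_m\ge(100C_1)^2$, and put $\Lambda=m^{1-p/2}$. Then
$$\tau_m\le C,\qquad\log(2\kappa)\log(2m)\le C\Lambda,\qquad\Lambda\le C\sigma^{\varepsilon/2},\qquad m\Lambda\le C\sigma^{1+\varepsilon}.\tag{10}$$
A *cycle* consists of $m$ steps with $\mu>0$ fixed, $\vartheta=\mu$ and $\gamma=h_1,\dots,h_m$.

Let the columns of $U$ be a basis of $\ker A$, and put
$$s=z/\mu-X^{-1}\omega,\qquad g=U^Ts,\qquad B=U^T(Q/\mu+X^{-2})U,\qquad H=U^T(Q/\mu+\Omega X^{-2})U.$$
Then $B\preceq H\preceq\kappa B$, and (2) gives $\Delta x=-UB^{-1}g$. The vector $g=U^T((c+Qx)/\mu-X^{-1}\omega)$ does not depend on $z$.

Put $D=(g^TH^{-1}g)^{1/2}$. For any vector $s'$, the $H^{-1}$-norm of $U^Ts'$ is at most $\|\Omega^{-1/2}Xs'\|$. In particular $D\le\delta(x,z,\mu)$.

**LEMMA 9.** *Let a cycle start with $\delta(x,z,\mu)=\delta_1$ and $D\le D_0$, where $\Lambda D_0$ is below a sufficiently small constant. Along all its segments, $x>0$ and $\delta(x,z,\mu)\le C(\delta_1+\Lambda D_0)$. At its end,*
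$$D\le D_0/4,\qquad\delta(x,z,\mu)\le\delta_1/4+C\Lambda D_0 .$$

PROOF. Attach the index $k$ to quantities before step $k$. Put
$$S_k=H_kB_k^{-1},\qquad\tilde g_k=g_k-h_kS_kg_k,\qquad|g|=(g^TB_1^{-1}g)^{1/2}.$$
The spectrum of $S_k$ lies in $[1,\kappa]$. We have $|g_1|\le D_0\tau_1^{-1/2}$ and, by Lemma 8,
$$|P_{[1,k]}(S_1)g_1|\le C_1D_0\tau_k^{-1/2}.\tag{11}$$

We prove the following by induction on $k\le m$:

(i) $|\tilde g_k|\le2C_1D_0\tau_k^{-1/2}$;

(ii) each coordinate of $x^{k+1}$ is within a factor $1.1$ of that of $x^1$;

(iii) $|g_{k+1}|\le3C_1D_0\tau_k^{-1/2}$.

Assume these for all $j<k$. By (ii), the local norms at the iterates so far are equivalent up to constants.

*Size of the steps.* Let $d^j=X_j^{-1}(x^{j+1}-x^j)$. Then
$$\|d^j\|\le Ch_jD_0\tau_j^{-1/2},\qquad\|\Omega^{1/2}d^j\|^2\le h_j\,g_j^TB_j^{-1}(g_j-\tilde g_j)\le CD_0^2h_j/\tau_j.\tag{12}$$
The difference $g_{j+1}-\tilde g_j$ is $U^T$ applied to the vector with entries $-\omega_i(d^j_i)^2/(x^j_i(1+d^j_i))$. Hence
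$$|g_{j+1}-\tilde g_j|\le C\|\Omega^{1/2}d^j\|^2\le CD_0^2h_j/\tau_j.\tag{13}$$

*Change of the operator.* For $\zeta\in\partial\Sigma$ and $r\in[1,\kappa]$ we have $|\zeta-r|\ge(|\zeta|+r)/C$. Put $R_j=(\zeta B_j-H_j)^{-1}$ and $E=|\zeta|B_j+H_j$. Simultaneous diagonalization gives $\|E^{1/2}R_jE^{1/2}\|\le C$.

As quadratic forms, $B$ and $H$ change by factors $1+O(\|d^j\|)$ in step $j$. So the same bound holds for $R_{j+1}$, and the resolvent identity yields
$$\|E^{1/2}(R_{j+1}-R_j)E^{1/2}\|\le C\|d^j\| .$$
Now $(\zeta-S_j)^{-1}=B_jR_j$ and $E\succeq|\zeta|B_j$. The resolvents of $S_{j+1}$ and $S_j$ therefore differ by at most $C\|d^j\|/|\zeta|$ in the operator norm of $|\cdot|$. Cauchy's formula gives, for every polynomial $P$,
$$|P(S_{j+1})-P(S_j)|\le C\log(2\kappa)\,\|d^j\|\,\|P\|_\Sigma.\tag{14}$$
Also $|P(S_{j+1})|\le C\|P\|_\Sigma$, since $S_{j+1}$ is self-adjoint in an equivalent norm.

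*The induction step.* Telescoping gives
$$\tilde g_k-P_{[1,k]}(S_1)g_1=\sum_{j<k}\Big(\big[P_{(j,k]}(S_{j+1})-P_{(j,k]}(S_j)\big]\tilde g_j+P_{(j,k]}(S_{j+1})(g_{j+1}-\tilde g_j)\Big).$$
By (12)–(14), Lemma 8 and (10), the norm of this sum is at most
$$CD_0^2\log(2\kappa)\log(2m)\le C\Lambda D_0^2 .$$
Since $\tau_k\le C$ and $\Lambda D_0$ is small, (11) gives (i).

Then (12) holds for $j=k$ as well, and Lemma 8 gives
$$\sum_{j\le k}\|\Omega^{1/2}d^j\|\le C\Lambda D_0.\tag{15}$$
This proves (ii), and (13) for $j=k$ proves (iii). Taking $k=m$ in (iii) gives $D\le D_0/4$ at the end of the cycle.

*The dual iterates.* By (2),
$$s^{k+1}=(1-h_k)s^k-X_k^{-1}d^k+(X_k^{-1}-X_{k+1}^{-1})\omega .$$
In the norm $\|\Omega^{-1/2}X_1\,\cdot\,\|$, the last two terms are at most $C\|\Omega^{1/2}d^k\|$. The same holds for a partial step.

All products of factors $|1-h_k|$ are bounded, since $\sum_{k\le m}h_k\le C$. The full product is $|P_{[1,m]}(1)|\le1/100$. Since $\delta(x,z,\mu)=\|\Omega^{-1/2}Xs\|$, both remaining claims follow from (ii) and (15). □

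**THEOREM 2.** *For $0<\varepsilon\le1/2$ and $0<\alpha\le1$ there is a constant $C_2=C_2(\varepsilon,\alpha)$ with the following property. For every convex QP, all weights, and every strictly feasible start with $\delta(x^0,z^0)\le\sigma^{-\varepsilon}/C_2$, Algorithm (QPS) has a run whose segments lie in $\mathcal N(\alpha)$ and which stops within*
$$C_2\,\sigma^{1+\varepsilon}\frac{\sqrt n}\pi(L+1)$$
*iterations. Its parameters depend only on $n,\pi,\sigma,\varepsilon,\alpha$ and the initial gap.*

PROOF. Choose $D_0$ so that $\Lambda D_0$ is a small constant depending on $\varepsilon$ and $\alpha$. Start with $\mu=(x^0)^Tz^0/\nu$. By (10), initially $D\le\delta\le D_0$ if $C_2$ is large.

After each cycle divide $\mu$ by $1+\eta$, where $\eta=D_0/(2\sqrt\nu)$. This replaces $s$ by $(1+\eta)s+\eta X^{-1}\omega$ and does not decrease $H$. So each of $D$ and $\delta(x,z,\mu)$ becomes at most twice its previous value plus $D_0/2$.

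By Lemma 9 and induction, every cycle starts with $D\le D_0$, and along all segments
$$\delta(x,z,\mu)\le C\Lambda D_0\le\alpha/2 .$$
This implies $z>0$ and $|\bar\mu/\mu-1|\le1/2$. Since $\bar\mu$ minimizes $\|\Omega^{-1/2}(Xz-t\omega)\|$ over $t$, we get $\delta(x,z)\le\alpha$.

The gap is at most $\frac32\nu\mu$, so $O((L+1)/\eta)$ cycles suffice. They contain $O(m\Lambda\sqrt\nu(L+1))$ steps, and (10) gives the stated bound. □

For fixed $\varepsilon$ and $\alpha$ and large $n$, the starting pair of Theorem 1 satisfies the hypothesis of Theorem 2. Hence the factor $\sigma$ in Theorem 1(a) cannot be replaced by a higher power.

## 6. A SIMPLE POLYNOMIAL VARIANT

If the iterates may leave the neighborhood, short steps suffice. The steplength below is suggested by gradient methods for relatively smooth functions [12]. The proof uses a primal-dual potential.

**Parameter selection.** Choose the weights as in [7], so that $X^0z^0=\mu\omega$ for the initial $\mu$. In each iteration take
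$$\vartheta=\frac\mu2,\qquad\gamma=\frac1{24\max(\kappa,\|X^{-1}\Delta x\|^2)}.$$
After the step divide $\mu$ by $1+\eta$, where $\eta=1/(800\sqrt{\kappa\nu})$.

**THEOREM 3.** *For every convex QP and every strictly feasible start, this selection preserves strict feasibility. Algorithm (QPS) stops within*
$$2+801\,\sigma\frac{\sqrt n}\pi(L+\log4)$$
*iterations.*

PROOF. Put $a=\omega-e/2$ and $v=Xz/\mu-e/2$, and define
$$\Psi(v)=\sum_i\Psi_i(v_i),\qquad\Psi_i(t)=t-a_i-a_i\log(t/a_i).$$
Initially $v=a$. We show that each iteration preserves $v>0$ and $\Psi(v)\le\kappa$.

*The step.* Let $u=X^{-1}\Delta x$ and $d=\gamma u$. Then $\|d\|^2\le\gamma/24\le24^{-2}$, so $x$ stays positive. Equation (2) reads $X\Delta z/\mu=a-v-u/2$. Since $\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0$,
$$u^T(a-v)\ge\|u\|^2/2.\tag{16}$$
The step replaces $v_i$ by $v_i'=(1+d_i)\hat v_i$, where
$$\hat v_i=v_i+\gamma(a_i-v_i)-\frac{d_i^2}{2(1+d_i)}.$$

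If $v_i\le a_i/2$, then $\hat v_i$ lies between $v_i+\gamma(a_i-v_i)/2$ and $a_i$. If $v_i>a_i/2$, then $\hat v_i\ge a_i/4$, and $\Psi_i'\ge-3$ on $[a_i/4,\infty)$. In both cases $\hat v_i>0$, so $z$ stays positive, and convexity gives
$$\Psi_i(\hat v_i)\le(1-\gamma/2)\Psi_i(v_i)+3d_i^2 .$$
Furthermore,
$$\Psi_i(v_i')-\Psi_i(\hat v_i)=d_i\hat v_i-a_i\log(1+d_i)\le(1-\gamma)d_i(v_i-a_i)+(1+\kappa)d_i^2 .$$
Sum over $i$, and use (16) and $(4.5+\kappa)\gamma\le1/4$. We obtain
$$\Psi(v')\le(1-\gamma/2)\Psi(v)-\gamma\|u\|^2/4\le\kappa-1/96 .$$

*The update of $\mu$.* Let $T=\sum_i(v_i'-a_i)^+$. For $t\ge a_i$ we have $\Psi_i(t)\ge(t-a_i)^2/(2t)$. The Cauchy–Schwarz inequality gives $T^2\le2\kappa(\nu+T)$. Hence $T\le3\sqrt{\kappa\nu}$, and after the step
$$x^Tz/\mu\le\nu+T\le4\nu.\tag{17}$$
The update replaces $v'$ by $v''=v'+\eta(v'+e/2)$. By convexity and $a_i\ge1/2$,
$$\Psi(v'')-\Psi(v')\le2\eta\sum_i(v_i''-a_i)^+\le2\eta(T+4\eta\nu)\le8\eta\sqrt{\kappa\nu}=1/100 .$$
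Thus $\Psi(v'')\le\kappa$.

By (17), the gap after $k$ steps is at most $4(1+\eta)^{1-k}$ times the initial gap. Since $\log(1+\eta)\ge1/(801\sqrt{\kappa\nu})$, the bound follows. □

The effective lengths here are $2\gamma<\sigma^{-2}$. For large $\sigma$, Theorem 1(c) therefore shows that this variant leaves $\mathcal N(1)$ on the example of Section 3, started at $S(0)$. On that example it is faster, by a factor of order $\sigma$, than every path-following run with $|h_k|\le\sigma^{-2}$. We do not know whether a run that leaves the neighborhood can improve on $\sigma\sqrt nL/\pi$ in the worst case.
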